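# Outliers of Hermitian Toeplitz Matrices with Perturbed Corners, with an Application to Long-Range Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekström, Garoni, Jozefiak and Perla found the limits of the outliers of the tau matrix $T_{n,\varepsilon,\varphi}$ and of the corresponding eigenvectors. We replace the symbol $2\cos\theta$ by an arbitrary bounded real function and the two corner entries by arbitrary Hermitian corner blocks. We determine the distance of every outlier from its limit up to a factor $1+o(1)$, whatever the multiplicity of the limit. For scalar corners, we show that the rate of convergence characterizes the smoothness of the symbol. For symbols with power-law Fourier coefficients, we compute all the rates and find a sharp transition between eigenvectors shared by the two ends and eigenvectors confined to one end. As an application of the method, we prove the singularity-filling conjecture of Jones, Thorngren and Verresen, apart from a case of ties in which we show that it can fail.

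## 1 Introduction

Let $f$ be a bounded measurable real function on the unit circle $\mathbb T$, with Fourier coefficients $f_k$, and let $B$ be a Hermitian $2m\times2m$ matrix. For $n\ge2m$, we study the matrix
$$A_n=T_n(f)+J_nBJ_n^*,\qquad T_n(f)=[f_{i-j}]_{i,j=0}^{n-1},$$
where $J_n^*x=(x_0,\dots,x_{m-1},x_{n-1},\dots,x_{n-m})^\top$. Thus $B$ modifies the four $m\times m$ corners of a Toeplitz matrix. Eigenvalues outside $[\operatorname{ess\,inf}f,\operatorname{ess\,sup}f]$ are called outliers.

The choice $f=2\cos\theta$, $m=1$, $B=\operatorname{diag}(\varepsilon,\varphi)$ gives the tau matrix $T_{n,\varepsilon,\varphi}$. It is proved in [1, Theorems 3.1–3.3] that, for $|\varepsilon|>1$, an outlier tends to $\varepsilon+\varepsilon^{-1}$. Its eigenvector concentrates at one end if $\varphi\ne\varepsilon$. If $\varphi=\varepsilon$, there are two such outliers, and their eigenvectors are shared equally by the two ends. The speed of convergence is examined there only numerically.

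Exponential error bounds for tridiagonal matrices are known for complex boundary rows [2] and for off-diagonal corners [3]. For banded block matrices, limits of outliers [4] and finite-size displacements [5] have been derived from Widom's determinant formula. The papers [2, 4, 5] include non-Hermitian matrices, which we do not treat, but [2–5] all require a finite bandwidth. For general symbols, the limit of the ratio of perturbed and unperturbed determinants is computed in [6]. It gives the equation $\det M=0$ below for the *limits* of the outliers, and we claim no novelty for that equation. For long-range chains, the splitting of a multiple eigenvalue is the subject of a conjecture in [7]. We know of no earlier result that gives the leading term of every outlier for unbanded symbols and general corners.

Our results are arranged as follows.

- Section 2 expresses the interaction between the corners through a Hankel operator. The use of this operator to invert Toeplitz matrices is classical; see [8, 9].
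- Section 3 contains the main result, Theorem 3.1. It gives all outliers near a limit point with relative accuracy, along with their eigenvectors, for every $f$ and $B$.
- Section 4 evaluates the asymptotics. Theorems 4.1 and 4.2 concern scalar corners and arbitrary symbols. Corollary 4.1 sharpens the theorems of [1]. Theorem 4.3 concerns power-law symbols and corner blocks of any size.
- Section 5 settles the conjecture of [7].
- Section 6 lists some open questions.

## 2 Basic Properties of $A_n$

We identify $x\in\mathbb C^n$ with the polynomial $\sum x_iz^i$. Both the Euclidean norm and the norm of $L^2(\mathbb T)$, with normalized measure, are written $\|\cdot\|$. For a function $F$, we put $[F]_n=(F_0,\dots,F_{n-1})^\top$ and $F^\#=\sum\overline{F_k}z^k$. The flip matrix is $E_n$, the Wiener algebra is $\mathcal W$, and $(\gamma)_j=\gamma(\gamma+1)\cdots(\gamma+j-1)$. Implied constants never depend on $n$.

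Fix $\lambda>\operatorname{ess\,sup}f$. Points below the range of $f$ are handled by changing the signs of $f$ and $B$. Set
$$w=\lambda-f,\qquad g=\log w,\qquad h=\exp\Big(\frac{g_0}2+\sum_{k\ge1}g_kz^k\Big),\qquad b=\frac{\bar h}h.$$
Then $h^{\pm1}\in H^\infty$, $|h|^2=w$ and $|b|=1$. Our small parameter is
$$t_n=\Big(\sum_{k\ge n-2m+1}|b_k|^2\Big)^{1/2}\to0.$$
The corners enter through
$$U=T_m(h)\oplus T_m(h^\#),\qquad M=I-U^{-*}BU^{-1},\qquad \Phi_n=UJ_n^*.$$
We regard $c\in\mathbb C^{2m}$ as a pair $(P,Q)$ of polynomials of degree less than $m$, and define
$$V_nc=[P/h]_n+E_n[Q/h^\#]_n,\qquad \|c\|_*^2=\|P/h\|^2+\|Q/h^\#\|^2 .$$
The second term of $V_nc$ tends weakly to zero, so $\|V_nc\|\to\|c\|_*$.

Finally, on $\ell^2=\ell^2(\{i\in\mathbb Z:i<m\})$ and $\ell^2\oplus\ell^2$, let
$$H_n=[b_{n-1-i-j}]_{i,j<m},\qquad N_n=\begin{bmatrix}0&H_n^*\\H_n&0\end{bmatrix},\qquad Z_n=\iota^*(I+N_n)^{-1}\iota-I,$$
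where $\iota:\mathbb C^{2m}\to\ell^2\oplus\ell^2$ is extension by zero. Note that
$$(H_nP)_j=(Pb)_{n-1-j},\qquad (H_n^*Q)_j=\overline{(Q^\#b)_{n-1-j}},\qquad \|N_n\iota\|=O(t_n).\tag{2.1}$$

**Theorem 2.1.** *Let $n\ge2m$.*

1. *$\|H_n\|\le1-\operatorname{ess\,inf}w/\operatorname{ess\,sup}w<1$. If $f$ is continuous, then $\|H_n\|\to0$.*
2. *$Z_n=O(t_n)$, and*
$$\begin{aligned}\langle Z_n(P,0),(P',0)\rangle&=\langle(I-H_nH_n^*)^{-1}H_nP,H_nP'\rangle,\\ \langle Z_n(0,Q),(0,Q')\rangle&=\langle(I-H_n^*H_n)^{-1}H_n^*Q,H_n^*Q'\rangle,\\ \langle Z_n(P,0),(0,Q)\rangle&=-(PQ^\#b)_{n-1}+O(\|H_n\|\,\|H_nP\|\,\|H_n^*Q\|).\end{aligned}$$
3. *There is an $n\times2m$ matrix $X_n$ such that*
$$\Phi_nX_n=I,\qquad(\lambda-A_n)X_n=\Phi_n^*(M+Z_n),\qquad X_n=V_n+O(t_n).$$

*Proof.* 1. Let $s$ be a trigonometric polynomial of degree at most $n-2m$. The function $s\bar h^2$ has no Fourier coefficients of index above $n-2m$. Hence $H_n$ is, up to reordering, a submatrix of the Laurent matrix of $b-s\bar h^2=b(1-sw)$, and $\|H_n\|\le\|1-sw\|_\infty$. Take $s=1/\operatorname{ess\,sup}w$ for the first claim, and approximate $1/w$ uniformly for the second.

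2. Write $H=H_n$. The diagonal blocks of $(I+N_n)^{-1}$ are $I+H^*(I-HH^*)^{-1}H$ and $I+H(I-H^*H)^{-1}H^*$. Its lower left block is $-H-HH^*(I-HH^*)^{-1}H$. Now use item 1 and (2.1).

3. Put $\langle x,y\rangle_w=\int wx\bar y$. The families $\xi_i=z^i/h$ and $\eta_j=z^{n-1-j}/\bar h$ are each orthonormal for this product, and
$$\langle x,\xi_i\rangle_w=(hx)_i,\qquad\langle x,\eta_j\rangle_w=(\bar hx)_{n-1-j},\qquad\langle\xi_i,\eta_j\rangle_w=b_{n-1-i-j}.$$
So $x\in L^2$ lies in $\mathbb C^n$ exactly when it is orthogonal to all $\xi_i,\eta_j$ with $i,j<0$. In that case its products with the $\xi_i,\eta_j$, $0\le i,j<m$, form the vector $\Phi_nx$. Define
$$X_nc=\sum_{i<m}\alpha_i\xi_i+\sum_{j<m}\alpha'_j\eta_j,\qquad(\alpha,\alpha')=(I+N_n)^{-1}\iota c.\tag{2.2}$$
The Gram operator of the vectors $\xi_i,\eta_j$, $i,j<m$, is $I+N_n$. Therefore $X_nc\in\mathbb C^n$, $\Phi_nX_nc=c$, and
$$\langle X_nc,y\rangle_w=\langle(I+Z_n)c,\Phi_ny\rangle\qquad(y\in\mathbb C^n).$$
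Since $\langle(\lambda-A_n)x,y\rangle=\langle x,y\rangle_w-\langle(I-M)\Phi_nx,\Phi_ny\rangle$, the second identity follows. Lastly, $(\alpha,\alpha')=\iota c+O(t_n\|c\|)$. Projecting (2.2) orthogonally from $L^2$ onto $\mathbb C^n$ gives $X_n=V_n+O(t_n)$. ∎

## 3 Asymptotics of the Outliers of $A_n$

Let $\mathcal K=\ker M$ and $d=\dim\mathcal K$. Let the columns of $\Xi_0$ be a basis of $\mathcal K$ that is orthonormal for $\|\cdot\|_*$, and let those of $\Xi_1$ be a basis of the Euclidean complement $\mathcal K^\perp$. For large $n$, the matrix $M_n=\Xi_1^*(M+Z_n)\Xi_1$ has a uniformly bounded inverse. Define the Hermitian $d\times d$ matrix
$$S_n=\Xi_0^*Z_n\Xi_0-\Xi_0^*Z_n\Xi_1M_n^{-1}\Xi_1^*Z_n\Xi_0 .\tag{3.1}$$
This is a Schur complement reduction of the usual kind. However, the eigenvalues of $S_n$ may have very different sizes, so an additive error bound would not determine the smaller ones. The next theorem has a purely multiplicative error.

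**Theorem 3.1.** *There is $\delta>0$ such that, for all large $n$, the matrix $A_n$ has exactly $d$ eigenvalues $\mu_{1,n}\le\dots\le\mu_{d,n}$ in $[\lambda-\delta,\lambda+\delta]$, counted with multiplicity. Let $x_{j,n}$ be corresponding orthonormal eigenvectors. Let $\hat S_n=W_n^*S_nW_n$, where $W_n\to I$ is arbitrary (for instance $W_n=I$), and let $\sigma_{1,n}\ge\dots\ge\sigma_{d,n}$ be the eigenvalues of $\hat S_n$.*

1. *$\mu_{j,n}-\lambda=O(t_n)$ and $\operatorname{dist}(x_{j,n},V_n\mathcal K)=O(t_n)$.*
2. *For every $j=1,\dots,d$,*
$$\lambda-\mu_{j,n}=\sigma_{j,n}\,(1+o(1)).$$
3. *Suppose that $|\sigma_{i,n}-\sigma_{j,n}|\ge\delta'|\sigma_{j,n}|>0$ for all $i\ne j$, with $\delta'>0$ fixed. If $s_{j,n}$ is a unit eigenvector of $\hat S_n$ for $\sigma_{j,n}$, then, up to a unimodular factor,*
$$x_{j,n}=V_n\Xi_0s_{j,n}+o(1).$$

*Proof.* Put
$$Y_n=X_n(\Xi_0-\Xi_1M_n^{-1}\Xi_1^*Z_n\Xi_0),\qquad\mathcal R_n=\{y\in\mathbb C^n:\Phi_ny\in\mathcal K^\perp\}.$$
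By Theorem 2.1, $Y_n=V_n\Xi_0+O(t_n)$, so $Y_n^*Y_n\to I$. Also, $\mathcal R_n$ has codimension $d$ and $\mathbb C^n=Y_n\mathbb C^d\oplus\mathcal R_n$. The matrix $(\lambda-A_n)Y_n$ equals $\Phi_n^*$ times a matrix of size $O(t_n)$ whose range lies in $\mathcal K$. Consequently,
$$(\lambda-A_n)Y_n=O(t_n),\qquad(\lambda-A_n)Y_n\mathbb C^d\perp\mathcal R_n,\qquad Y_n^*(\lambda-A_n)Y_n=S_n.\tag{3.2}$$

Let $\Pi_n$ be the orthogonal projector onto $\mathcal R_n$. We claim that
$$\|y\|\le C\|\Pi_n(\lambda-A_n)y\|\qquad(y\in\mathcal R_n).\tag{3.3}$$
Write $y=X_ne+y'$ with $e=\Phi_ny\in\mathcal K^\perp$ and $\Phi_ny'=0$. For $e'\in\mathcal K^\perp$, Theorem 2.1 gives
$$\langle(\lambda-A_n)y,y'\rangle=\int w|y'|^2,\qquad\langle(\lambda-A_n)y,X_ne'\rangle=\langle e,(M+Z_n)e'\rangle.$$
Both $y'$ and $X_ne'$ belong to $\mathcal R_n$. Since $1/w$, $X_n$ and $M_n^{-1}$ are bounded, these two identities bound $\|y'\|$ and $\|e\|$, respectively. This proves (3.3).

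1. Take $\delta=1/(2C)$. If there were more than $d$ eigenvalues within $\delta$ of $\lambda$, their spectral subspace would contain a nonzero vector of $\mathcal R_n$, contradicting (3.3). On the other hand, the first relation in (3.2) forces at least $d$ eigenvalues to lie within $O(t_n)$ of $\lambda$.

Set $\theta_j=\lambda-\mu_{j,n}$ and write $x_{j,n}=Y_nc_j+y_j$ with $y_j\in\mathcal R_n$. By (3.2), $\Pi_n(\lambda-A_n)y_j=\theta_j\Pi_nx_{j,n}$. Hence (3.3) yields
$$x_{j,n}=Y_nc_j+\theta_jr_j,\qquad r_j\in\mathcal R_n,\qquad\|r_j\|\le C.\tag{3.4}$$
Item 1 follows.

2. Let $\Theta=\operatorname{diag}(\theta_j)$, $C_n=[c_1|\cdots|c_d]$ and $R=[r_1|\cdots|r_d]$. The Hermitian matrix $G=R^*(\lambda-A_n)R$ is bounded. By (3.2) and (3.4),
$$C_n^*C_n\to I,\qquad C_n^*S_nC_n=\Theta-\Theta G\Theta.$$
Define $\Psi=(I-G\Theta)^{-1/2}$ by the binomial series. Then $\Psi\to I$ and $\Psi^*\Theta=\Theta\Psi$, so $\Psi^*(\Theta-\Theta G\Theta)\Psi=\Theta$. Thus $\hat C_n=W_n^{-1}C_n\Psi$ satisfies
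$$\hat C_n^*\hat S_n\hat C_n=\Theta,\qquad\hat C_n^*\hat C_n\to I.\tag{3.5}$$
By Ostrowski's theorem [10, Theorem 4.5.9], $\theta_j$ equals $\sigma_{j,n}$ times a number lying between the extreme eigenvalues of $\hat C_n^*\hat C_n$.

3. By (3.5), $\hat S_n\hat C_n=\hat C_n(\hat C_n^*\hat C_n)^{-1}\Theta$. So the $j$th column $\hat c_j$ of $\hat C_n$ satisfies $\|(\hat S_n-\sigma_{j,n})\hat c_j\|=o(|\sigma_{j,n}|)$. By the gap assumption, its components along the other eigenvectors of $\hat S_n$ tend to zero. Since $\hat c_j=c_j+o(1)$, the claim follows from (3.4). ∎

**Remark 3.1 (Completeness).** The theorem includes the case $d=0$. By compactness, it therefore accounts for all outliers that stay a fixed distance above $\operatorname{ess\,sup}f$. Their limits are the solutions $\lambda$ of $\det M=0$.

## 4 Outliers for Specific Choices of $B$ and $f$

We shall use the following observation, due to Brandenburg [11].

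**Lemma 4.1.** *Let $\mathcal X$ be a Banach space that contains the constants, embeds continuously in $\mathcal W$, and satisfies*
$$\|FG\|_{\mathcal X}\le C(\|F\|_{\mathcal X}\|G\|_{\mathcal W}+\|F\|_{\mathcal W}\|G\|_{\mathcal X}).$$
*Then $e^F\in\mathcal X$ for $F\in\mathcal X$. If $F\in\mathcal X$ is strictly positive, then $1/F,\log F\in\mathcal X$.*

*Proof.* The space $\mathcal X$ is a Banach algebra, which gives the first claim. From $\|G^{2j}\|_{\mathcal X}\le2C\|G^j\|_{\mathcal X}\|G^j\|_{\mathcal W}$, the spectral radius of $G$ in $\mathcal X$ is at most its spectral radius in $\mathcal W$, namely $\|G\|_\infty$. Now expand $1/F$ and $\log F$ in powers of $G=1-F/\max F$. ∎

### 4.1 Scalar Corners and Arbitrary Symbols

Let $m=1$ and $B=\operatorname{diag}(\varepsilon,\varphi)$. The geometric mean
$$\mathcal G(\lambda)=\exp\int\log(\lambda-f)=h_0^2$$
increases from some $\varepsilon_f\ge0$ to $\infty$ as $\lambda$ runs over $(\operatorname{ess\,sup}f,\infty)$. Since $M=I-B/\mathcal G(\lambda)$, the limits of the outliers in this interval solve $\mathcal G(\lambda)=\varepsilon$ or $\mathcal G(\lambda)=\varphi$.

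Assume $\varepsilon>\varepsilon_f$, and put
$$\lambda=\mathcal G^{-1}(\varepsilon),\qquad\Omega=\int(\lambda-f)^{-1}=\|1/h\|^2,\qquad v_n=[1/h]_n.$$
As $H_n$ equals its transpose, Theorem 2.1 gives
$$Z_n=\begin{bmatrix}\tau_n&-\bar\beta_n\\-\beta_n&\tau_n\end{bmatrix},\qquad t_n^2\le\tau_n\le Ct_n^2,\qquad\beta_n=b_{n-1}+O(\|H_n\|t_n^2).$$
For continuous $f$, it also gives $\tau_n=(1+o(1))\,t_n^2$, where now $t_n^2=\sum_{k\ge n-1}|b_k|^2$.

**Theorem 4.1.**

1. *If $\varphi\ne\varepsilon$, exactly one eigenvalue $\mu_n$ tends to $\lambda$, and*
$$\mu_n-\lambda=\frac1\Omega\Big(\frac{\varepsilon}{\varepsilon-\varphi}|b_{n-1}|^2-\tau_n\Big)+o(t_n^2).$$
*Its unit eigenvector lies within $O(t_n)$ of the line spanned by $v_n$.*
2. *If $\varphi=\varepsilon$, exactly two eigenvalues tend to $\lambda$, and*
$$\mu_n^\pm-\lambda=\frac{\pm|\beta_n|-\tau_n}\Omega\,(1+o(1)).$$
*Each has a unit eigenvector of the form $\zeta_nv_n+\bar\zeta_nE_n\bar v_n+O(t_n)$ with $\zeta_n\in\mathbb C$.*

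*Proof.* 1. Here $d=1$ and $\Omega S_n=\tau_n-|\beta_n|^2/(1-\varphi/\varepsilon+\tau_n)$. Apply Theorem 3.1.

2. Here $d=2$ and $\Omega S_n=Z_n$, whose eigenvalues are $\tau_n\mp|\beta_n|$. The antilinear involution $x\mapsto E_n\bar x$ commutes with $A_n$, so we may choose eigenvectors that it fixes. Average the approximation in Theorem 3.1(1) with its image under this involution. ∎

The next theorem shows that a single outlier measures the smoothness of $f$. The last part of its proof parallels Ibragimov's theorem on prediction errors [12].

**Theorem 4.2.** *Let $\varphi\ne\varepsilon$ and $s>0$.*

1. *$\mu_n-\lambda=O(n^{-2s})$ if and only if $\sum_{k\ge n}|f_k|^2=O(n^{-2s})$.*
2. *$\mu_n\to\lambda$ exponentially fast if and only if $f$ agrees almost everywhere with a real analytic function.*

*Proof.* By Theorem 4.1, $|\mu_n-\lambda|=O(t_n^2)$. Conversely, since $\tau_n\ge t_n^2$ and $|b_{n-1}|^2=t_n^2-t_{n+1}^2$, the same theorem gives $t_n^2\le C(|\mu_n-\lambda|+t_n^2-t_{n+1}^2)$ for large $n$ and some $C>1$. That is,
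$$t_{n+1}^2\le(1-C^{-1})t_n^2+|\mu_n-\lambda|.$$
So each of the two decay properties holds for $\mu_n-\lambda$ if and only if it holds for $t_n^2$.

Put $T(F,n)=(\sum_{|k|\ge n}|F_k|^2)^{1/2}$. We have $b=\bar h\cdot(1/h)$, and $\bar h^{\pm1}$ are bounded and antianalytic. Hence $t_n\asymp T(1/h,n-1)$. It remains to compare $1/h$ with $w=|1/h|^{-2}$.

1. Let $\mathcal X$ be the class of functions with $T(F,n)=O(n^{-s})$. It is stable under conjugation and Fourier projections.

For $s<1$, membership is classically equivalent to $\|F(e^{i\theta}\cdot)-F\|=O(|\theta|^s)$, so $\mathcal X$ is stable under Lipschitz maps. The maps $w\mapsto g$, $\log h\mapsto1/h$ and $1/h\mapsto w$ are Lipschitz on the relevant ranges, because $w$ and $1/w$ are bounded.

For $s\ge1$, we have $\mathcal X\subset\mathcal W$ and
$$T(FG,2n)\le\|F\|_{\mathcal W}T(G,n)+\|G\|_{\mathcal W}T(F,n).$$
So Lemma 4.1 applies, with the norm $\|F\|_{\mathcal W}+\sup_nn^sT(F,n)$. In both cases, $w\in\mathcal X$ if and only if $1/h\in\mathcal X$.

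2. If $w$ is real analytic, so are $g$ and $1/h$. Conversely, if $1/h$ is real analytic, so is $w=|1/h|^{-2}$. ∎

### 4.2 Tau Matrices

It suffices to treat $\varepsilon>1$. Indeed, $T_{n,\varepsilon,\varphi}$ is similar to $-T_{n,-\varepsilon,-\varphi}$ through $\operatorname{diag}((-1)^i)$, and to $T_{n,\varphi,\varepsilon}$ through $E_n$.

**Corollary 4.1.** *Let $A_n=T_{n,\varepsilon,\varphi}$ with $\varepsilon>1$, and let $\lambda=\varepsilon+\varepsilon^{-1}$. Then $v_n$ is proportional to $(\varepsilon^{-i})_{i=0}^{n-1}$.*

1. *If $\varphi\ne\varepsilon$ and $\chi=(\varepsilon\varphi-1)/(\varepsilon-\varphi)$, then the outlier $\mu_n$ and its unit eigenvector $x_n$ satisfy*
$$\mu_n-\lambda=\big((1-\varepsilon^{-2})^2\chi+o(1)\big)\varepsilon^{2-2n},\qquad\operatorname{dist}(x_n,\mathbb Cv_n)=(|\chi|+o(1))\varepsilon^{-n}.$$
2. *If $\varphi=\varepsilon$, then $\mu_n^\pm-\lambda\sim\pm(1-\varepsilon^{-2})^2\varepsilon^{2-n}$. The eigenvectors are proportional to $v_n\pm E_nv_n+O(\varepsilon^{-n})$.*

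*Proof.* With $r=1/\varepsilon$, we have $h=\sqrt\varepsilon(1-rz)$, $\Omega=r/(1-r^2)$ and $b_k=(1-r^2)r^k$ for $k\ge0$. Hence $t_n^2=(1-r^2)r^{2n-2}$, and the eigenvalue formulas follow from Theorem 4.1.

1. By (3.4), $x_n$ is proportional to $X_n(1,q_n)+O(t_n^2)$, where $q_n=\beta_n/(1-\varphi/\varepsilon+\tau_n)$. Expanding the inverse in (2.2) gives
$$X_n(1,q_n)=\xi_0+q_n\eta_0-\sum_{l\ge0}b_{n-1+l}\,\eta_{-l}+o(t_n).$$
The projection of $\eta_{-l}$ onto $\mathbb C^n$ is $r^lE_nv_n$. Therefore
$$X_n(1,q_n)=v_n+(q_n-r^{n-1})E_nv_n+o(r^n)=v_n+\chi r^nE_nv_n+o(r^n).$$
The vectors $v_n$ and $E_nv_n$ have equal norms and are asymptotically orthogonal, which gives the claim.

2. The two eigenvalues are simple, so each eigenvector is even or odd under $E_n$. Theorem 3.1(3) identifies the parities. Symmetrizing Theorem 3.1(1) gives the error. ∎

The table compares the leading terms with the values reported in [1, Tables 3.1–3.3].

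| $(\varepsilon,\varphi,n)$ | $\mu_n-\lambda$ in [1] | Corollary 4.1 |
|---|---|---|
| $(3,\,1/2,\,8)$ | $3.304\cdot10^{-8}$ | $3.304\cdot10^{-8}$ |
| $(4,\,-2,\,8)$ | $-4.911\cdot10^{-9}$ | $-4.911\cdot10^{-9}$ |
| $(8/5,\,8/5,\,32)$ | $\pm2.794\cdot10^{-7}$ | $\pm2.794\cdot10^{-7}$ |

### 4.3 Power-Law Symbols and Arbitrary Corner Blocks

Let $B=K\oplus L$, with $K,L$ Hermitian of any size $m$. Fix $\gamma>1$ and make the following assumption.

**(P)** For $j=0,\dots,2m-2$, the sequence $k^{\gamma+j}((z-1)^jf)_k$ has a finite limit as $k\to+\infty$. The limit $\kappa$ for $j=0$ is nonzero.

For example, (P) holds for the discrete fractional Laplacian $f=-|1-z|^{\gamma-1}$ when $\gamma$ is not an odd integer. The next lemma is a version, with differences, of the Chover–Ney–Wainger theorem [13].

**Lemma 4.2.** *Put $\ell=\kappa/h(1)^2$. If $R=u(z-1)^a+O((z-1)^{a+1})$ is a polynomial of degree at most $2m-2$, then*
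$$(Rb)_k=(u\ell(\gamma)_a+o(1))\,k^{-\gamma-a}\qquad(k\to+\infty).$$

*Proof.* Let $\mathcal A$ be the space of functions $F$ for which $\sup_k(1+|k|)^\gamma|F_k|<\infty$ and $\mathcal L(F)=\lim_{k\to+\infty}k^\gamma F_k$ exists. Splitting a convolution at $k/2$ and using dominated convergence, we see that $\mathcal A$ satisfies the hypothesis of Lemma 4.1 and that
$$\mathcal L(FG)=\mathcal L(F)G(1)+F(1)\mathcal L(G).$$
It follows that $\mathcal L(e^F)=e^{F(1)}\mathcal L(F)$.

Let $\mathsf D=(z-1)\,d/dz$ act on distributions, so that $(\mathsf DF)_k=kF_k-(k+1)F_{k+1}$. Put
$$\mathcal A_l=\{F:\mathsf D^jF\in\mathcal A\text{ for }0\le j\le l\}.$$
We have $(d/dz)^j(z-1)^j=(\mathsf D+1)\cdots(\mathsf D+j)$. So $F\in\mathcal A_l$ if and only if, for each $j\le l$, the sequence $k^j((z-1)^jF)_k$ defines an element of $\mathcal A$. As $f$ is real, (P) gives $f\in\mathcal A_{2m-2}$.

If $F,G\in\mathcal A$ and $\mathsf DF=G$ on $\mathbb T\setminus\{1\}$, then $\mathsf DF=G$ on $\mathbb T$. Indeed, the difference is supported at $1$ and its Fourier coefficients tend to zero. Thus the product and chain rules may be used. By Lemma 4.1 and induction on $l$, the algebra $\mathcal A_l$ is closed under exponentials, and under inverses and logarithms of positive elements.

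The operator $\mathsf D$ commutes with the projection $\Pi_+$ onto indices $k\ge0$. Since $b=\exp(g+g_0-2\Pi_+g)$, we conclude that $b\in\mathcal A_{2m-2}$. Moreover,
$$\mathcal L(b)=-b(1)\mathcal L(g)=b(1)\kappa/w(1)=\ell.$$
So the limits $\ell_j=\lim k^{\gamma+j}((z-1)^jb)_k$ exist for $j\le2m-2$, and $\ell_0=\ell$. The identity $((z-1)^jb)_k=\sum_{i>k}((z-1)^{j+1}b)_i$ gives $\ell_{j+1}=(\gamma+j)\ell_j$. Now expand $R$ in powers of $z-1$. ∎

**Lemma 4.3.** *If $0\le a_1<\dots<a_k$ and $0\le a'_1<\dots<a'_k$ are integers, then $\det[(\gamma)_{a_i+a'_j}]_{i,j=1}^k>0$.*

*Proof.* The number $(\gamma)_a$ is the $a$th moment of a gamma distribution $\rho$. By Andréief's identity, the determinant is the integral of $\det[t_l^{a_i}]\det[t_l^{a'_j}]$ over $0<t_1<\dots<t_k$ with respect to $\rho^{\otimes k}$. Both generalized Vandermonde determinants are positive there. ∎

Since $B$ is block diagonal, $\mathcal K=\mathcal K_L\oplus\mathcal K_R$. Let $p$ and $q$ be the two dimensions. After a flip, we may assume $p\ge q$. Let
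$$a_1<\dots<a_p,\qquad a'_1<\dots<a'_q$$
be the orders of vanishing at $z=1$ of the nonzero polynomials in $\mathcal K_L$ and $\mathcal K_R$. Put $a'_k=\infty$ for $k>q$.

Gram–Schmidt orthogonalization, starting from the highest order, gives bases orthonormal for $\|\cdot\|_*$ of the form
$$P_k=u_k(z-1)^{a_k}+\cdots,\qquad Q_k=u'_k(z-1)^{a'_k}+\cdots,\qquad u_k>0,\quad\bar u'_k\ell>0.$$
Put $v_{k,n}=[P_k/h]_n$ and $v'_{k,n}=E_n[Q_k/h^\#]_n$. Define the exponents
$$\begin{aligned}e_k^-&=\min\{\gamma+a_k+a'_k,\ 2\gamma-1+2\min(a_k,a'_k)\},&&k=1,\dots,p,\\ e_k^+&=\max\{\gamma+a_k+a'_k,\ 1+2\max(a_k,a'_k)\},&&k=1,\dots,q.\end{aligned}$$
Both sequences are strictly increasing.

**Theorem 4.3.** *Assume (P). Eigenvectors below are normalized and are given up to unimodular factors.*

1. *For large $n$, exactly $p$ of the eigenvalues tending to $\lambda$ lie below $\lambda$, and exactly $q$ lie above it. They satisfy*
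$$\lambda-\mu_{k,n}^-\sim c_k^-n^{-e_k^-},\qquad\mu_{k,n}^+-\lambda\sim c_k^+n^{-e_k^+},$$
*with constants $c_k^\pm>0$ that are computed in the proof.*
2. *If $|a_k-a'_k|<\gamma-1$, then the eigenvector of $\mu_{k,n}^\pm$ is $(v_{k,n}\pm v'_{k,n})/\sqrt2+o(1)$, and*
$$c_k^\pm=\Lambda_k:=|\ell u_ku'_k|\,\frac{\det[(\gamma)_{a_i+a'_j}]_{i,j\le k}}{\det[(\gamma)_{a_i+a'_j}]_{i,j<k}}.$$
3. *Suppose $\gamma\notin\mathbb Z$. If $a'_k-a_k>\gamma-1$, then the eigenvector of $\mu^-_{k,n}$ is $v_{k,n}+o(1)$ and, when $k\le q$, that of $\mu^+_{k,n}$ is $v'_{k,n}+o(1)$. If $a_k-a'_k>\gamma-1$, the roles of $v_{k,n}$ and $v'_{k,n}$ are exchanged.*

*Proof.* We bring $S_n$ to block diagonal form by two congruences that tend to the identity.

*Step 1: the entries of $S_n$.* By Lemma 4.2 and (2.1), $\|H_nP_i\|=O(n^{1/2-\gamma-a_i})$ and $t_n=O(n^{1/2-\gamma})$. Theorem 2.1(2) and Lemma 4.2 then give $\|Z_n(P_i,0)\|=O(n^{-\gamma-a_i})$. The same bounds hold for $Q_j$, with $a'_j$ in place of $a_i$. So, between basis vectors of orders $a$ and $a'$, the second term of (3.1) is $O(n^{-2\gamma-a-a'})$.

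We evaluate the first term of (3.1) by Theorem 2.1(2) and Lemma 4.2, using $\|H_n\|\to0$ and $\gamma>1$. With $D_n=\operatorname{diag}(n^{-a_i})\oplus\operatorname{diag}(n^{-a'_j})$, the result is
$$S_n=n^{-\gamma}D_n\begin{bmatrix}n^{1-\gamma}(R+o(1))&-C_n\\-C_n^*&n^{1-\gamma}(R'+o(1))\end{bmatrix}D_n,\qquad C_n\to C.\tag{4.1}$$
Here
$$C_{ij}=|\ell u_iu'_j|(\gamma)_{a_i+a'_j},\qquad R_{ij}=|\ell|^2u_iu_j\frac{(\gamma)_{a_i}(\gamma)_{a_j}}{2\gamma-1+a_i+a_j},$$
and $R'$ is defined like $R$, with $|u'_j|$ and $a'_j$. The matrix $R$ is positive definite, being the Gram matrix of nonzero multiples of the functions $x^{-\gamma-a_i}$ on $(1,\infty)$. The same is true of $R'$.

*Step 2: first congruence.* By Lemma 4.3, the leading minors of $C$ are positive. Gaussian elimination gives
$$C_n=L_n\begin{bmatrix}\Lambda^{(n)}\\0\end{bmatrix}L_n'^*,$$
where $L_n,L'_n$ are unit lower triangular and convergent, and $\Lambda^{(n)}$ is diagonal with limit $\operatorname{diag}(\Lambda_1,\dots,\Lambda_q)$. The orders are strictly increasing, so $D_n(L_n\oplus L'_n)^{-1}D_n^{-1}\to I$. After congruence by this matrix, (4.1) holds with $C_n$ replaced by its rectangular diagonal factor. The matrices $R,R'$ are replaced by positive definite matrices $\tilde R,\tilde R'$.

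*Step 3: rescaling.* Let $x_k$ be the point of $[1-\gamma,\gamma-1]$ nearest to $a'_k-a_k$. Give $P_k$ the weight $\gamma+2a_k+x_k$ and $Q_k$ the weight $\gamma+2a'_k-x_k$. There are three cases.

- If $|x_k|<\gamma-1$, both weights equal $e_k^-=e_k^+$. We call the pair *balanced*.
- If $x_k=\gamma-1$, then $P_k$ has weight $e_k^-$ and is called *positive*. Its partner $Q_k$, if it exists, has weight $e_k^+\ge e_k^-$ and is called *negative*.
- If $x_k=1-\gamma$, the same holds with $P_k$ and $Q_k$ exchanged.

Let $\Delta_n$ be the diagonal matrix with entries $n^{-\text{weight}/2}$. Factoring out $\Delta_n$ on both sides leaves $n^{1-\gamma+(x_i+x_j)/2}(\tilde R_{ij}+o(1))$ in position $(P_i,P_j)$, and $n^{1-\gamma-(x_i+x_j)/2}(\tilde R'_{ij}+o(1))$ in position $(Q_i,Q_j)$. So the matrix of Step 2 equals $\Delta_n(\Sigma+o(1))\Delta_n$, where the only nonzero entries of the Hermitian matrix $\Sigma$ are:

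- $\tilde R_{ij}$ between positive vectors $P_i,P_j$;
- $\tilde R'_{ij}$ between positive vectors $Q_i,Q_j$;
- $-\Lambda_k$ between $P_k$ and $Q_k$.

Let $\Sigma_{\le e}$ be the principal submatrix on the vectors of weight at most $e$. It is the direct sum of the blocks $\left[\begin{smallmatrix}0&-\Lambda_k\\-\Lambda_k&0\end{smallmatrix}\right]$ of the balanced pairs and one matrix $\left[\begin{smallmatrix}R_0&C_0\\C_0^*&0\end{smallmatrix}\right]$. Here $R_0$ is indexed by the positive vectors and is positive definite. The matrix $C_0$ has full column rank, because the partner of each included negative vector is also included. Hence $\Sigma_{\le e}$ is nonsingular, with $\#\{k:e_k^-\le e\}$ positive and $\#\{k:e_k^+\le e\}$ negative eigenvalues.

*Step 4: second congruence.* Order the basis by increasing weight and perform block Gaussian elimination on $\Sigma+o(1)$. By Step 3, the block unit lower triangular factor converges. The pivot of weight $e$ tends to the Schur complement $\Sigma_e$ of $\Sigma_{<e}$ in $\Sigma_{\le e}$. Conjugated by $\Delta_n$, the triangular factor tends to $I$. We may therefore apply Theorem 3.1 with
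$$\hat S_n=\bigoplus_en^{-e}(\Sigma_e+o(1)).$$
By additivity of inertia, $\Sigma_e$ has one positive eigenvalue $c_k^-$ if $e=e_k^-$, one negative eigenvalue $-c_k^+$ if $e=e_k^+$, and no others. This proves item 1, and shows that the gap condition of Theorem 3.1(3) holds for every eigenvalue.

A balanced pair shares its weight with no other vector, and for it $\Sigma_e=\left[\begin{smallmatrix}0&-\Lambda_k\\-\Lambda_k&0\end{smallmatrix}\right]$. This proves item 2.

A positive vector has weight in $2\gamma-1+2\mathbb Z$ and a negative vector has odd weight. If $\gamma\notin\mathbb Z$, these never coincide, so all remaining $\Sigma_e$ are $1\times1$. This proves item 3. ∎

For integer $\gamma$, the proof also gives all eigenvectors: their limiting coordinates are the eigenvectors of the blocks $\Sigma_e$, each of size at most two.

**Remark 4.1 (A Localization Transition).** Every pair of subspaces occurs as $\mathcal K_L,\mathcal K_R$. To see this, take $B=U^*\Pi U$, with $\Pi$ the orthogonal projector onto their direct sum. For instance, let $m=2$, $\mathcal K_L=\operatorname{span}\{1\}$ and $\mathcal K_R=\operatorname{span}\{z-1\}$.

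- For $\gamma>2$, the two outliers are $\lambda\pm(\Lambda_1+o(1))n^{-\gamma-1}$, and both eigenvectors are shared equally by the two ends.
- For $1<\gamma<2$, their distances from $\lambda$ have orders $n^{1-2\gamma}$ and $n^{-3}$, and each eigenvector stays at one end.

So, unlike in [1, Theorem 3.3], a common limit for the two corners does not force equal sharing.

## 5 Application: Edge Modes of Long-Range Chains

Let $\psi\in\mathcal W$ have no zeros and winding number $-\omega<0$. The singular values of $T_n(\psi)$ are the one-particle energies of the free-fermion chain of [7], whose coupling function is $\psi(1/z)$. The $\omega$ smallest ones, $s_1\ge\dots\ge s_\omega$, belong to edge modes. Their squares are outliers of $T_n(\psi)^*T_n(\psi)$, which is $T_n(|\psi|^2)$ perturbed at two corners. These perturbations are not of fixed size, so we repeat the scheme of Sections 2–4 directly.

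We read the hypothesis of [7] as a full expansion in inverse powers. There are finitely many distinct $\zeta_r\in\mathbb T$, exponents $\gamma_r>1$ and constants $\kappa_r\ne0$ such that, for every $l$,
$$(1/\psi)_k=\sum_r\zeta_r^kk^{-\gamma_r}(\kappa_r+\pi_{r,l}(k))+O(k^{-l})\qquad(k\to+\infty),\tag{5.1}$$
where each $\pi_{r,l}$ is a finite linear combination of negative powers of $k$.

Arrange the *levels* $\gamma_r+2j$, $j\ge0$, with repetitions, as $\nu_1\le\nu_2\le\cdots$. Conjecture 1 of [7] states that $s_k\asymp n^{-\nu_k}$ for $k=1,\dots,\omega$. It is obtained there for $\omega\le3$ and $\min\gamma_r>5$, under an additional assumption on the spectrum.

**Theorem 5.1.** *Assume (5.1). Then $s_k=O(n^{-\nu_k})$ for $k=1,\dots,\omega$, and $s_k\asymp n^{-\nu_k}$ whenever $\nu_k<\nu_{\omega+1}$. In particular, the conjecture holds if $\nu_\omega<\nu_{\omega+1}$.*

*Proof.* The function $a=z^\omega\psi$ has winding number zero. We use two standard facts [14, Chapters 1–2]. First, $a=a_-a_+$, with $a_+^{\pm1}\in\mathcal W$ analytic and $a_-^{\pm1}\in\mathcal W$ antianalytic. Second, the inverses $T_N(a)^{-1}$ exist and are uniformly bounded for large $N$. Put $N=n+\omega$ and $b=a_-/a_+$.

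*Step 1: reduction to a corner.* The last $n$ rows of $T_N(a)$ have the form $[T_n(\psi)\ \ T']$. Write the last $\omega$ rows of $T_N(a)^{-1}$ as $[K\ \ K']$, with $K$ of size $\omega\times\omega$. Then
$$\begin{bmatrix}K&K'\\0&I_n\end{bmatrix}T_N(a)=\begin{bmatrix}0&I_\omega\\T_n(\psi)&T'\end{bmatrix}.$$
The bounded blocks $K'$ and $T'$ can be eliminated by bounded unipotent factors. Hence $K\oplus I_n$ and $T_n(\psi)\oplus I_\omega$ have uniformly comparable singular values. It suffices to prove the assertions for the singular values of $K$.

*Step 2: a formula for $K$.* Let $\deg u<\omega$ and $x=T_N(a)^{-1}u$. With $\Pi_-=I-\Pi_+$, we can write $ax=u+y_-+z^Ny_+$, where $y_\pm=\Pi_\pm y_\pm$. Put
$$P=\Pi_+(u/a_-),\qquad\xi=(u+y_-)/a_-=P+\xi_-,\qquad\eta=y_+/a_+.$$
Then $a_+x=\xi+z^N\eta/b$ and $a_-x=b\xi+z^N\eta$. Now $a_+x$ has no coefficients of negative index, and $a_-x$ has none of index $\ge N$. Therefore
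$$\xi_-=-\Pi_-(z^N\eta/b),\qquad\eta=-\Pi_+(z^{-N}b\xi).$$
Put $t(P)=\|\Pi_+(z^{-N}Pb)\|$. As $1/b\in\mathcal W$, the first relation gives $\|\xi_-\|=o(\|\eta\|)$. The second gives $\|\eta\|\le t(P)+\|b\|_\infty\|\xi_-\|$. So $\|\xi_-\|=o(t(P))$, and for $\deg Q<\omega$ we obtain
$$\mathfrak B(P,Q):=(Qa_-x)_{N-1}=(PQb)_{N-1}+o(t(P)t(Q)).\tag{5.2}$$
The map $u\mapsto P$ is invertible and independent of $n$. So is the map from $Ku$ to the coefficients $(a_-x)_{N-1-j}$, $0\le j<\omega$. Thus, up to fixed invertible factors, $K$ is the matrix of the bilinear form $\mathfrak B$.

*Step 3: the coefficients of $b$.* We have $b=F/\psi$, where $F=z^{-\omega}a_-^2\in\mathcal W$ is antianalytic and has no zeros. For a nonzero polynomial $R$, write $R(z/\zeta_r)=\rho_r(R)(z-1)^{j_r}+\cdots$ with $\rho_r(R)\ne0$. Apply $R$ to (5.1) term by term, and use dominated convergence in $(Rb)_k=\sum_{i\ge0}F_{-i}(R/\psi)_{k+i}$. With $\kappa'_r=\kappa_rF(1/\zeta_r)\ne0$, this gives
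$$(Rb)_k=\sum_r\zeta_r^k\big(\kappa'_r\rho_r(R)(\gamma_r)_{j_r}+o(1)\big)k^{-\gamma_r-j_r}.\tag{5.3}$$

*Step 4: an adapted basis.* List the pairs $(r,j)$ by increasing level as $(r_1,j_1),(r_2,j_2),\dots$. The polynomials
$$P_i=\prod_{l<i}(\zeta_{r_l}z-1),\qquad i=1,\dots,\omega,$$
form a basis. The order of $P_i$ at $1/\zeta_r$ is $j(r,i)=\#\{l<i:r_l=r\}$. The pair $(r,j(r,i))$ has position at least $i$ in the list, so $\gamma_r+2j(r,i)\ge\nu_i$. In particular, $\gamma_r+j(r,i)>(\nu_i+1)/2$, and (5.3) gives $t(P_i)=O(n^{-\nu_i/2})$. By (5.2) and (5.3),
$$\mathfrak B(P_i,P_{i'})=n^{-(\nu_i+\nu_{i'})/2}\big((X^\top D_nX)_{ii'}+o(1)\big).$$
Here the rows of $X$ are indexed by the pairs $(r,j)$, and
$$D_n=\bigoplus_r\zeta_r^{N-1}\kappa'_r[(\gamma_r)_{j+j'}]_{j,j'}.$$
The entry $X_{(r,j),i}$ is $\rho_r(P_i)$ if $j=j(r,i)$ and $\gamma_r+2j=\nu_i$, and is zero otherwise.

It follows that every $k\times k$ minor of $\mathfrak B$ is $O(n^{-(\nu_1+\dots+\nu_k)})$. Suppose that $k\le\omega$ and $\nu_k<\nu_{k+1}$. Then the first $k$ columns of $X$ are supported in the first $k$ rows, where they form a triangular matrix with nonzero diagonal. By Lemma 4.3, the leading $k\times k$ minor of $D_n$ has constant nonzero modulus. So the leading $k\times k$ minor of $\mathfrak B$ attains the stated order.

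The product of the $k$ largest singular values of an $\omega\times\omega$ matrix is comparable to its largest $k\times k$ minor. Hence, for the singular values of $K$,
$$s_1\cdots s_k=O(n^{-(\nu_1+\dots+\nu_k)}),\qquad\text{with $\asymp$ if }\nu_k<\nu_{k+1}.$$
Let $k_0+1,\dots,k_1$ be the indices at which a given level $\nu$ occurs, with $k_0<\omega$. Comparing $k=k_0$ with $k=k_0+1$ gives $s_{k_0+1}=O(n^{-\nu})$, and the later singular values are no larger. If $\nu<\nu_{\omega+1}$, then $k_1\le\omega$ and $s_{k_0+1}\cdots s_{k_1}\asymp n^{-(k_1-k_0)\nu}$. So each factor is $\asymp n^{-\nu}$. ∎

**Remark 5.1 (Ties).** The restriction on the levels cannot be dropped. Let
$$1/\psi=z\Big(1+\tfrac13\sum_{k\ge1}k^{-3/2}z^{2k}\Big).$$
Then $\omega=1$, and (5.1) holds with $\zeta_r=\pm1$ and $\nu_1=\nu_2=3/2$. Since $\psi$ is odd, $T_n(\psi)$ maps even coordinates to odd ones and vice versa. It is therefore singular for every odd $n$, and $s_1\asymp n^{-3/2}$ fails.

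## 6 Conclusions and Perspectives

We have extended the outlier theorems of [1] to all bounded real symbols and all Hermitian corner blocks, and replaced convergence by asymptotics with relative error $o(1)$. We have also:

- characterized the rate of convergence for scalar corners;
- found all rates and limiting eigenvectors for symbols satisfying (P);
- settled the singularity-filling conjecture under (5.1).

Two questions are left open.

1. Outliers that approach an endpoint of the range of $f$ are not covered, because $1/w$ is then no longer uniformly bounded.
2. Theorem 3.1 applies to symbols with jumps, which correspond to $\gamma=1$, but we have not evaluated $S_n$ for them. The diagonal and off-diagonal blocks of (4.1) would then have the same order.
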